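# Tail index estimation under regular variation alone: minimax error and the price of adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality theory for the tail index rests on second-order or von Mises conditions. Under regular variation alone, the error of the Hill estimator has recently been bounded in terms of the two functions in Karamata's representation, but the best achievable error was not known. We determine the minimax error, non-asymptotically, under essentially arbitrary monotone bounds on these two functions. It is attained by the slope between two order statistics, with the exact constant when the bounds are slowly varying. The Hill estimator with the best deterministic $k$ can be worse by a factor $\log n$, and this factor can decide whether extreme quantiles are estimated consistently. We then characterize, up to a factor $\log\log n$ in the sample size, the guarantees that one estimator can offer on many classes at once. The price of adaptation is of order $\log n/\log\log n$, compared with at most $\sqrt{\log\log n}$ under the von Mises condition.

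## 1 Introduction

Let $X_1,\dots,X_n$ be independent with distribution function $F$, and write $X_{(1)}\ge\dots\ge X_{(n)}$ for their order statistics. The basic model for heavy tails assumes that $1-F$ is regularly varying with index $-1/\gamma<0$. The standard estimator of the tail index $\gamma$ is that of Hill (1975),
$$\hat\gamma_{\rm H}(k)=\frac1k\sum_{i=1}^k\log\big(X_{(i)}/X_{(k+1)}\big).$$

Put $Q(t)=F^{\leftarrow}(1-1/t)$ and $G(y)=\log Q(e^y)$. By Karamata's representation theorem (Bingham et al., 1987), the model is equivalent to
$$G(y)=c+\gamma y+a(y)+\int_0^y b(u)\,\mathrm du,\qquad a(y)\to0,\quad b(y)\to0 .\tag{1.1}$$
We call $a$ the *oscillation* and $b$ the *drift*. The von Mises condition says that one can take $a=0$. It excludes tails with atoms or gaps, such as those of counts and rounded measurements.

Known optimality results assume a polynomial remainder or regularity of von Mises type. Hall and Welsh (1984) found the minimax rate $n^{-|\rho|/(1+2|\rho|)}$ for second-order parameter $\rho<0$. Drees (1998, 2001) treated non-polynomial rates and sharp constants, and Novak (2014) gave non-asymptotic lower bounds. Data-driven choices of $k$ go back to Hall and Welsh (1985) and Drees and Kaufmann (1998). Carpentier and Kim (2015) and Boucheron and Thomas (2015) showed that not knowing $\rho$ amounts to replacing $n$ by $n/\log\log n$. The picture that emerges is that the Hill estimator is rate optimal and that adaptation costs very little.

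Lederer, Sabourin and Taheri (2025) work under (1.1) alone. They bound the Hill error by a multiple of $k^{-1/2}+\bar a+\bar b$, where $\bar a$ and $\bar b$ are monotone bounds on $|a|$ and $|b|$, evaluated near $\log(n/k)$. Their adaptive rule matches the best value of this bound up to powers of $\log\log n$. They also construct a regularly varying law for which the oscillation cannot be removed. Without the von Mises condition, however, their benchmark is the Hill bound itself. This leaves open what the best estimator can achieve, and whether it can be matched adaptively.

We answer both questions, and both parts of the classical picture fail. The minimax error is governed by
$$\inf_{0\le y<y'\le\log n}\ \frac{\bar a(y)+\bar a(y')+\int_y^{y'}\bar b+\sqrt{e^{y'}/n}}{y'-y}\tag{1.2}$$
(Theorem 1). The Hill bound corresponds to $y'-y=1$. A long interval averages out the oscillation and can gain a factor $\log n$. As a consequence, quantiles of order $1-n^{-\kappa}$, $\kappa>1$, can be estimated consistently if and only if $y\bar b(y)\to0$, whatever the oscillation (Theorem 2). Theorem 3 reduces adaptation over an arbitrary family of classes to an inequality between pairs of classes. Theorem 4 deduces that the price of adaptation is of order $\log n/\log\log n$.

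Several ingredients are classical. Slopes between two order statistics appear in de Haan and Resnick (1980) and Bacro and Brito (1993); see also Section 3.3 of Carpentier and Kim (2015). Our use of two-point moduli follows Donoho and Liu (1991) and Donoho (1994). Moduli between two classes were used by Cai and Low (2005) for adaptation in Gaussian models. Our adaptive estimator combines the principle of Lepski (1990) with the extension formula of McShane (1934).

Section 2 sets up the framework and the two main tools. Section 3 treats the minimax error and extreme quantiles, and Section 4 treats adaptation. Longer proofs are in the Appendix.

## 2 Karamata classes and chord estimators

### 2.1 Framework

We take the observations to be positive; otherwise replace $X_i$ by $\max(X_i,1)$. An *envelope* is a pair $\theta=(\bar a,\bar b)$ of non-increasing functions from $[0,\infty)$ to $[0,\infty]$. The *Karamata class* $\mathcal K(\theta)$ consists of all $F$ that satisfy (1.1) for $y>0$ with
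$$0<\gamma\le2,\qquad |a|\le\bar a,\qquad|b|\le\bar b .$$
Any other upper bound on $\gamma$ reduces to this one by raising the data to a power. Infinite values of the envelope leave the bulk of the distribution free. Every regularly varying law with $\gamma\le2$ belongs to a class whose envelope tends to zero.

Fix $\delta\in(0,1/4]$. The error of an estimator on a class, and the minimax error, are
$$e_n(\hat\gamma,\theta)=\inf\Big\{r:\sup_{F\in\mathcal K(\theta)}\mathbb P_F(|\hat\gamma-\gamma|>r)\le\delta\Big\},\qquad e_n^*(\theta)=\inf_{\hat\gamma}e_n(\hat\gamma,\theta).$$
Our upper bounds hold for all envelopes. The minimax lower bounds use one condition, which holds for large $n$ whenever $\bar a\to0$.

**Condition 1 (Small oscillation beyond the sample).** $\bar a(\log n)\le1/8$.

With $C_0=e^{11}$ and $\varepsilon\in(0,1/2]$, we use three effective sample sizes:
$$N_1=\frac n{C_0\log(2/\delta)},\qquad N_2=\frac n{C_0\log\big(2\log(en)/\delta\big)},\qquad N_+=\frac{C_0n}{\varepsilon^2}.$$

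### 2.2 Bias-variance decomposition

A *chord* is an interval $I=[y,y']$ with $0\le y<y'$, and $|I|$ is its length. Let $j(y)=\lceil ne^{-y-1}\rceil$. The *chord estimator* is the slope of the Pareto quantile plot between two points, truncated at 2:
$$\hat\gamma(I)=2\wedge\frac{\log X_{(j(y'))}-\log X_{(j(y))}}{|I|}.$$
Its bias and deviation terms are
$$B_\theta(I)=\frac{\bar a(y)+\bar a(y')+\int_I\bar b}{|I|},\qquad V_N(I)=\frac{\sqrt{e^{y'}/N}}{|I|}.$$

**Proposition 1 (Error of chord estimators).** *Let $F\in\mathcal K(\theta)$ and consider the inequality*
$$|\hat\gamma(I)-\gamma|\le B_\theta(I)+\tfrac45V_N(I).\tag{2.1}$$
*For $N=N_1$, it holds with probability at least $1-\delta$ for each chord $I\subset[0,\log N]$. For $N=N_2$, it holds with probability at least $1-\delta$ for all chords $I\subset[0,\log N]$ simultaneously.*

The proof is in Appendix A.1. We call $B_\theta(I)+V_N(I)$ the *value* of the chord, and define
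$$R_N(\theta)=1\wedge\inf_{I\subset[0,\log N]}\big\{B_\theta(I)+V_N(I)\big\},$$
with $R_N=1$ if $N\le1$. This is (1.2), truncated at the error of the constant estimator 1. It is positive and non-increasing in $N$.

**Lemma 1 (Elementary bounds).**

*(a) If $J=[y,y']$ has midpoint $\bar y$ and value $v$, then $\bar b(y')\le v$, $\bar b(\bar y)\le2v$ and $\sqrt{e^{\bar y}/N}\le2v$.*

*(b) For $K>1$, $R_{N/K}(\theta)\le4K\,R_N(\theta)$.*

**Proof.** Part (a) follows from the monotonicity of $\bar b$ and from $he^{-h/4}\le2$.

For (b), let $J\subset[0,\log N]$ have value $v$. If $|J|\ge2\log K$, the chord $[y,y'-\log K]$ has value at most $4v$ at sample size $N/K$. If $y'\le\log(N/K)$, then $J$ itself has value at most $\sqrt Kv$ at that sample size. In the remaining case $v\ge1/(2\sqrt K\log K)\ge1/(4K)$, while $R_{N/K}\le1$. ∎

### 2.3 Indistinguishable pairs

The next lemma is the converse of Proposition 1. If no chord can separate two tail indices, then no procedure can. We allow the two distributions to lie in different classes, as needed in Section 4.

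**Lemma 2 (Two-point construction).** *Let $\theta_1,\theta_2$ satisfy Condition 1, and set*
$$\Delta=\min\Big\{2(1-\varepsilon)R_{N_+}\Big(\frac{\theta_1+\theta_2}2\Big),\ \frac14\Big\}.$$
*There are $F_1\in\mathcal K(\theta_1)$ and $F_2\in\mathcal K(\theta_2)$, with tail indices $1$ and $1+\Delta$, whose $n$-fold products are within total variation distance $1/4$. Their log-quantile functions satisfy*
$$G_2(z)-G_1(z)\ge\Delta(z-\log n-5)\qquad\text{for } z\ge\log n+5.\tag{2.2}$$
*In particular, every estimator satisfies $e_n(\hat\gamma,\theta_1)+e_n(\hat\gamma,\theta_2)\ge\Delta$.*

The proof is in Appendix A.2.

## 3 Minimax error without second-order conditions

### 3.1 The tail index

**Theorem 1 (Minimax error).** *For every $n$ and every envelope, $e_n^*(\theta)\le R_{N_1}(\theta)$. Under Condition 1,*
$$e_n^*(\theta)\ge\min\big\{(1-\varepsilon)R_{N_+}(\theta),\,1/8\big\}.$$
*Hence, under Condition 1, $e_n^*(\theta)\asymp R_n(\theta)$ with constants depending only on $\delta$.*

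**Proof.** For the upper bound, apply Proposition 1 to a nearly optimal chord, or use the constant estimator 1. For the lower bound, apply Lemma 2 with $\theta_1=\theta_2=\theta$. The last claim follows from Lemma 1(b). ∎

The constant $C_0$ enters only through the sample size. It therefore disappears in the limit when the envelope varies slowly.

**Corollary 1 (Exact constant).** *Suppose that each of $\bar a,\bar b$ is either identically zero, or a positive function $f\to0$ with $f(y+1)/f(y)\to1$. Suppose that they are not both zero. Then $e_n^*(\theta)/R_n(\theta)\to1$.*

**Proof.** We have $R_N\to0$. By Theorem 1, it suffices to show that $R_{N/K}\le(1+o(1))R_N$ for each fixed $K>1$. Take chords $J_N$ with value $(1+o(1))R_N$.

Along a subsequence on which $|J_N|\to\infty$, lower the upper endpoint by $\log K$. Along a subsequence on which $|J_N|$ is bounded, the chords move to infinity, because $\bar a+\bar b>0$; translate them by $-\log K$. In both cases, the value of the new chord at $N/K$ is at most $(1+o(1))R_N$. ∎

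For example, let $\bar a(y)=Ay^{-s}$ with $A,s>0$, and let $\bar b=0$. The chord $[xy',y']$ has bias $Ay'^{-s-1}(1+x^{-s})/(1-x)$. Taking $y'=\log n-\sqrt{\log n}$ makes the deviation term negligible, so
$$e_n^*(\theta)\sim\frac A{(\log n)^{s+1}}\ \min_{0<x<1}\frac{1+x^{-s}}{1-x}.\tag{3.1}$$
For $s=1$ the minimum is $3+2\sqrt2$. The optimal chord then joins order statistics of ranks $n^{o(1)}$ and $n^{2-\sqrt2+o(1)}$.

### 3.2 Comparison with the Hill estimator

Minimized over $k$ and truncated at 1, the bound in Theorem 2 of Lederer et al. (2025) is of order
$$H_n(\theta)=1\wedge\inf_{y\ge0}\big\{\bar a(y)+\bar b(y)+\sqrt{e^y/n}\big\}.$$
Their analysis of the Hill estimator is sharp.

**Proposition 2 (Lower bound for the Hill estimator).** *There is a universal $c>0$ such that $e_n(\hat\gamma_{\rm H}(k),\theta)\ge cH_n(\theta)$ for all $\theta$ and all $1\le k<n$.*

The proof is in Appendix A.3. Lemma 1(a) and the inequality $\bar a(y)\le|J|v$ give $H_n\le(4+\log n)R_n$. They give $H_n=O(R_n)$ if $\bar a\le C\bar b$, or if $e^{\tau y}\bar a(y)$ is non-increasing for some $\tau>0$. This explains why the Hill estimator is rate optimal in the settings studied before. In example (3.1), on the other hand, $H_n\asymp(\log n)^{-s}$, and the full factor $\log n$ is lost.

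**Remark 1 (Slowly decaying oscillation).** The counter-example of Lederer et al. (2025) moves the mass of a Pareto law within cells with endpoints $i^{1/s}$, $i\ge1$. Its oscillation decays polynomially in $t=e^y$. With endpoints $\exp(i^{1/(1+s)})$, the same construction has oscillation of order $y^{-s}$ and no drift.

Slow decay also arises from multiplicative growth. Let $\log X$ be a sum of $T$ independent steps, uniform on $\{1,\sqrt2\}$, where $T$ is independent of the steps and $\mathbb P(T=i)=2^{-i-1}$ for $i\ge0$. Then $1-F(x)\sim Cx^{-1/\gamma}$ (Goldie, 1991), so one can take $b=0$. The support of $\log X$ has $O(x)$ points in $[x,x+1]$. Hence $G$ has jumps of size at least $c/y$ beyond each large level $y$, and only $a$ can carry them. Thus $H_n\ge c'/\log n$ for every envelope of this law, while $R_n=o(1/\log n)$ for an envelope with $\bar b=0$ and $\bar a\to0$.

### 3.3 Extreme quantiles

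Extrapolation multiplies the error in $\gamma$ by a factor of order at least $\log n$, so the gain above has a qualitative effect. Let $q_n^*(\theta,p)$ be defined like $e_n^*(\theta)$, with target $\log Q(1/p)$. For $I=[y,y']$, set
$$\log\hat Q_I(1/p)=\log X_{(j(y'))}+\big(\log(1/p)-y'-1\big)\hat\gamma(I).$$
Call $\hat Q$ *consistent on $\mathcal K(\theta)$* if $\hat Q/Q(1/p)\to1$ in probability, uniformly on the class.

**Theorem 2 (Extrapolation).** *Fix $\kappa>1$ and an envelope with $\bar a,\bar b\to0$.*

*(a) For large $n$ and all $p\le n^{-\kappa}$, $q_n^*(\theta,p)\asymp R_n(\theta)\log(1/p)$, with constants depending only on $\delta$ and $\kappa$.*

*(b) For $p=n^{-\kappa}$, an estimator consistent on $\mathcal K(\theta)$ exists if and only if $y\bar b(y)\to0$. In that case $\hat Q_I$ with $I=[\frac14\log n,\frac12\log n]$ is consistent.*

*(c) For $p=n^{-\kappa}$, suppose that the estimator $X_{(k+1)}(k/(np))^{\hat\gamma_{\rm H}(k)}$ of Weissman (1978) is consistent on $\mathcal K(\theta)$ for some deterministic $k=k_n$. Then also $y\bar a(y)\to0$.*

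The proof is in Appendix A.4. By (b), one estimator without tuning is consistent on every such class on which any estimator is. The condition on $\bar b$ is familiar from the deterministic theory of super-slow variation (Bojanić and Seneta, 1971; Anderson, 1978).

## 4 Adaptation

### 4.1 Which guarantees can hold simultaneously

Let $\Theta$ be any family of envelopes, and let $r:\Theta\to[0,\infty)$ assign a target error to each class. Call a pair $(g,\theta)\in[0,2]\times\Theta$ *validated* if
$$\sup_{I\subset[0,\log N_2]}\frac{|\hat\gamma(I)-g|-B_\theta(I)}{V_{N_2}(I)}<1,$$
and define
$$\hat\gamma_r=2\wedge\inf\{g+r(\theta):(g,\theta)\text{ is validated}\}.\tag{4.1}$$
The ratios above are Lipschitz in the logarithms of the data, uniformly in $I$. Each pair is therefore validated on an open set of samples, and $\hat\gamma_r$ is measurable.

**Theorem 3 (Attainable adaptive guarantees).**

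*(a) Suppose that*
$$\frac{r(\theta)+r(\theta')}2\ge R_{N_2}\Big(\frac{\theta+\theta'}2\Big)\qquad\text{for all }\theta,\theta'\in\Theta.\tag{4.2}$$
*Then $e_n(\hat\gamma_r,\theta)\le r(\theta)$ for all $\theta\in\Theta$.*

*(b) Conversely, suppose that some estimator has $e_n(\hat\gamma,\theta)\le r(\theta)$ for all $\theta\in\Theta$. Then, for all $\theta,\theta'\in\Theta$ satisfying Condition 1,*
$$\frac{r(\theta)+r(\theta')}2\ge\min\Big\{(1-\varepsilon)R_{N_+}\Big(\frac{\theta+\theta'}2\Big),\ \frac18\Big\}.$$

**Proof.** Part (b) is Lemma 2. For (a), let $F\in\mathcal K(\theta)$ and work on the event where (2.1) holds for all chords. The pair $(\gamma,\theta)$ is validated, so $\hat\gamma_r\le\gamma+r(\theta)$.

Let $(g,\theta')$ be any validated pair. Then $|g-\gamma|\le2$, and $|g-\gamma|\le B_\theta(I)+B_{\theta'}(I)+2V_{N_2}(I)$ for every chord $I\subset[0,\log N_2]$. Hence
$$|g-\gamma|\le2R_{N_2}\big((\theta+\theta')/2\big)\le r(\theta)+r(\theta').$$
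This gives $g+r(\theta')\ge\gamma-r(\theta)$, and so $\hat\gamma_r\ge\gamma-r(\theta)$. ∎

The two parts differ by a factor of order $\log\log n$ in the sample size. This is the loss identified by Carpentier and Kim (2015).

The function $R_N$ is concave in $\theta$, and Theorem 3 says that the remaining cost of adaptation is its failure to be affine. If $\Theta$ is totally ordered, $r=2R_{N_2}$ satisfies (4.2). For arbitrary envelopes, one can always compete with the chords of a fixed length.

**Corollary 2 (Chords of fixed length).** *For each $h\ge1$ there is an estimator $\hat\gamma_h$, with values in $[0,2]$, such that for every envelope*
$$e_n(\hat\gamma_h,\theta)\le r_h(\theta):=2\wedge\inf_{I\subset[0,\log N_2],\ |I|=h}\big\{B_\theta(I)+2V_{N_2}(I)\big\}.$$

**Proof.** We check (4.2), which is clear if either target equals 2. Otherwise, take chords $I,I'$ of length $h$ for $\theta,\theta'$, with $I'$ to the right of $I$, say. Then $B_\theta(I')\le B_\theta(I)$, so
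$$2R_{N_2}\big((\theta+\theta')/2\big)\le B_\theta(I)+B_{\theta'}(I')+2V_{N_2}(I').\qquad∎$$

**Remark 2 (Explicit form).** No search over envelopes is needed here. With $I_y=[y,y+h]\subset[0,\log N_2]$, put
$$\hat r(g)=2\wedge\inf_y\Big\{\sup_{u\ge y}\big(|\hat\gamma(I_u)-g|-V_{N_2}(I_u)\big)_++2V_{N_2}(I_y)\Big\},$$
in the manner of Goldenshluger and Lepski (2011). We always have $|g-g'|\le\hat r(g)+\hat r(g')$, and $\hat r(\gamma)\le r_h(\theta)$ when (2.1) holds for all chords. So $2\wedge\inf_{g\in[0,2]}\{g+\hat r(g)\}$ satisfies Corollary 2.

### 4.2 The price of adaptation

Define
$$\Pi_n(\hat\gamma,\Theta)=\sup_{\theta\in\Theta}\frac{e_n(\hat\gamma,\theta)}{e_n^*(\theta)},\qquad\Pi_n(\Theta)=\inf_{\hat\gamma}\Pi_n(\hat\gamma,\Theta).$$
Let $\Theta_n$ be the set of all envelopes satisfying Condition 1. Let $\Theta_n^{\rm c}$ be the subset with convex $\bar a$, which includes negative powers of $t$ and of $\log t$. Let $\Theta^{\rm vM}\subset\Theta_n^{\rm c}$ be the set of von Mises envelopes, those with $\bar a=0$.

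**Theorem 4 (Price of adaptation).**

*(a) As $n\to\infty$, $\Pi_n(\Theta^{\rm vM})=O(\sqrt{\log\log n})$, whereas*
$$\Pi_n(\Theta_n^{\rm c})\sim\frac{\log n}{2\log\log n},\qquad\Pi_n(\Theta_n^{\rm c})\le\Pi_n(\Theta_n)\le(1+o(1))\frac{\log n}{\log\log n}.$$

*(b) Let $P_n\to\infty$ with $P_n\le\log n$. If $\Pi_n(\hat\gamma,\Theta^{\rm vM})\le P_n$, then*
$$\Pi_n(\hat\gamma,\Theta_n^{\rm c})\ge(1-o(1))\frac{\log n}{2\log P_n}.$$
*If $\log\log n\le P_n\le\log n/\log\log n$, then for large $n$ some $\hat\gamma_h$ has $\Pi_n(\hat\gamma_h,\Theta^{\rm vM})\le P_n$ and $\Pi_n(\hat\gamma_h,\Theta_n)=O(\log n/\log P_n)$.*

*(c) There are two envelopes $\theta_1,\theta_2$, tending to zero and not depending on $n$, such that $\Pi_n(\{\theta_1,\theta_2\})\ge c\log n/\log\log n$ for some $c>0$ and infinitely many $n$.*

The proof is in Appendix A.5.

**Remark 3 (Interpretation).** Consider a Pareto quantile plot that is straight for most of its length and turns slightly near the end. The turn may be the start of the true tail, in which case the final slope is right. It may also be an oscillation about the long straight part, in which case the initial slope is right. Each reading allows very accurate estimation, and the data cannot tell them apart.

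By (b), any rule within a power of $\log\log n$ of the minimax error on all von Mises classes loses a factor of order at least $\log n/\log\log\log n$ on another class. So the small cost found by Lederer et al. (2025) relative to the Hill bound does not carry over to the minimax error. The proof shows that the conflict also occurs between classes whose minimax errors are polynomially small.

**Remark 4 (The usual scales).** Polynomial and logarithmic envelopes can be handled together. Let $\hat\gamma_0=\hat\gamma([\frac14\log n,\frac12\log n])$, and project $\hat\gamma_1$ from Corollary 2 onto the interval $\hat\gamma_0\pm e^{-\sqrt{\log n}}$. Work on the event where (2.1) holds for all chords.

If $\bar a,\bar b\le Ce^{\rho y}$ with $\rho<0$, the interval contains $\gamma$ for large $n$. The error is then $O((\log\log n/n)^{|\rho|/(1+2|\rho|)})$, the optimal adaptive rate. In every case the error exceeds that of $\hat\gamma_0$ by at most $e^{-\sqrt{\log n}}$. For $\bar a=Ay^{-s}$ and $\bar b=A'y^{-s'}$, it is therefore of the minimax order $(\log n)^{-\min(s+1,s')}$.

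## 5 Discussion

The two functions in Karamata's representation enter the Hill error in the same way, but they play different statistical roles. Drift limits every estimator and determines how far one can extrapolate. Oscillation can be averaged out over a long stretch of the quantile plot. The data do not reveal how long that stretch may be, and this is the source of the large price of adaptation.

Two gaps remain. The constant in Theorem 4(a) is determined only up to a factor 2 for non-convex envelopes. Theorem 3 does not say for which families the factor $\log\log n$ in the sample size is needed. We have also not optimized $C_0$ or run simulations. A practical version should calibrate $V_N$ from the exact law of exponential order statistics, which does not depend on $F$.

## Appendix (Proofs)

### A.1 Proof of Proposition 1

Write $\log X_{(j)}=G(E_{(j)})$, where $E_{(1)}\ge\dots\ge E_{(n)}$ are standard exponential order statistics. By Rényi's representation, $E_{(j)}=\sum_{i=j}^n\xi_i/i$ with independent standard exponential $\xi_i$.

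We have $\log\mathbb Ee^{u(\xi_1-1)}\le u^2$ for $|u|\le1/2$, and $\sum_{i\ge j}i^{-2}\le2/j$. Doob's maximal inequality with exponential parameter $jx/4$ gives
$$\mathbb P\Big(\max_{i\ge j}|E_{(i)}-\mathbb EE_{(i)}|>x\Big)\le2e^{-jx^2/8},\qquad0<x\le2 .$$
For an integer $1\le l\le\lceil\log N\rceil$, let $\mathcal E_l$ be the event that this maximum, with $j=j(l)$, is at most $\sqrt{e^l/N}/40$. Then
$$\mathbb P(\mathcal E_l^c)\le2e^{-n/(12800eN)}\le2e^{-n/(C_0N)}.$$
This bound equals $\delta$ for $N=N_1$ and $\delta/\log(en)$ for $N=N_2$. It therefore suffices to prove (2.1) on $\mathcal E_{\lceil y'\rceil}$.

Put $\sigma=\sqrt{e^{y'}/N}\le1$. Comparing the harmonic sum with an integral gives $|\mathbb EE_{(j(u))}-u-1|\le e^{u+1}/n$. Hence, for $u\in\{y,y'\}$,
$$|E_{(j(u))}-u-1|\le\frac{\sqrt e\,\sigma}{40}+\frac{eN\sigma^2}n\le\frac\sigma{10}.\tag{A.1}$$
In particular $E_{(j(y))}\ge y$ and $E_{(j(y'))}\ge y'$, and their difference is within $\sigma/5$ of $|I|$. By (1.1) and the monotonicity of the envelope,
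$$\big|G(E_{(j(y'))})-G(E_{(j(y))})-\gamma|I|\big|\le\bar a(y)+\bar a(y')+\int_I\bar b+\big(\gamma+\bar b(y')\big)\frac\sigma5 .$$
This proves (2.1) if $\bar b(y')\le2$. Otherwise $B_\theta(I)>2$, and (2.1) holds because $\hat\gamma(I)$ and $\gamma$ lie in $[0,2]$. ∎

### A.2 Proof of Lemma 2

Put $\bar a=\bar a_1+\bar a_2$ and $\bar b=\bar b_1+\bar b_2$. By the definition of $\Delta$, every chord $[y,y']\subset[0,\log N_+]$ satisfies
$$(1+\varepsilon)\Delta(y'-y)\le\bar a(y)+\bar a(y')+\int_y^{y'}\bar b+2\sqrt{e^{y'}/N_+}.\tag{A.2}$$
The drift will hide as much of the slope difference $\Delta$ as it can. The oscillation will hide the rest, up to a level $m$.

*Step 1: choice of $m$.* Let $M=\lceil\log n\rceil+3$ and
$$\Phi(y)=\int_0^y\big(\Delta-\bar b(u+1)\big)_+\mathrm du,\qquad c=\min\Big\{\Phi(M),\ \inf_{y\ge0}\big[\Phi(y)+\bar a(y+1)\big]\Big\},\qquad\Psi=\Phi-c .$$
The function $\Psi$ is non-decreasing and $\Delta$-Lipschitz. It satisfies $\Psi(0)\le0\le\Psi(M)$ and $\Psi(y)\ge-\bar a(y+1)$. Let $m$ be the largest integer in $[0,M]$ with $\Psi(m)\le\bar a(m+1)$. By monotonicity,
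$$|\Psi(y)|\le\bar a(y+1)\qquad\text{for }0\le y\le m.\tag{A.3}$$
With $\eta=\Delta+|\Psi(m)|$, we claim that
$$\Psi(m)\ge-\Delta,\qquad\eta\le1/2,\qquad n\eta^2e^{-m}\le1/32.\tag{A.4}$$

If $m=M$, Condition 1 gives $0\le\Psi(m)\le1/4$, and (A.4) follows.

Suppose that $m<M$. Then $\Psi(m+1)>\bar a(m+2)\ge0$, so $\Psi(m)>-\Delta$. Also $c<\Phi(M)$, so $c$ equals the infimum in its definition. Choose $y$ such that
$$s:=\Phi(m+1)-\Phi(y)-\bar a(y+1)$$
is positive and arbitrarily close to $\Psi(m+1)$. We may assume $y\ge\sup\{u:\Phi(u)=0\}$, since moving $y$ up to that point does not decrease $s$. Then $y<m+1$, and $\bar b(u+1)<\Delta$ for all $u>y$.

Apply (A.2) to the chord $[y+1,m+3]$, which lies in $[0,\log N_+]$:
$$\Phi(m+2)-\Phi(y)+\varepsilon\Delta(m+2-y)\le\bar a(y+1)+\bar a(m+3)+2\sqrt{e^{m+3}/N_+}.$$
Since $\Delta(m+2-y)\ge\Delta+s$, we get
$$s+\varepsilon(\Delta+s)\le\bar a(m+2)+2\sqrt{e^{m+3}/N_+}.$$
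Let $s\to\Psi(m+1)$ and use $\Psi(m+1)>\bar a(m+2)$. This gives
$$\eta\le2\big(\Delta+\Psi(m+1)\big)\le4\sqrt{e^{m+3}/(C_0n)} .$$
As $m\le\log n+3$ and $C_0=e^{11}$, (A.4) follows.

*Step 2: the distributions.* For $0\le y\le m$, define
$$a_1(y)=\begin{cases}\max\{\Psi(y),-\bar a_1(y+1)\}&\text{if }\Psi(y)\le0,\\ \big(\Psi(y)-\bar a_2(y+1)\big)_+&\text{if }\Psi(y)>0,\end{cases}\qquad a_2=a_1-\Psi,$$
$$b_1(y)=\Delta\wedge\bar b_1(y+1),\qquad b_2(y)=b_1(y)-\big(\Delta\wedge\bar b(y+1)\big).$$
By (A.3), $|a_i(y)|\le\bar a_i(y+1)$. Also $|b_i(y)|\le\bar b_i(y+1)$ and $|a_i|\le|\Psi|$, and $a_1$ is non-decreasing.

For $y>m$, put $b_i(y)=0$ and $a_i(y)=a_i(m)(m+1-y)_+$. Because of the shift by one, $|a_i|\le\bar a_i$ and $|b_i|\le\bar b_i$ everywhere. The same bound holds for the left limits of $a_i$. Set
$$G_1(y)=y+a_1(y)+\int_0^yb_1,\qquad G_2(y)=(1+\Delta)y-c+a_2(y)+\int_0^yb_2 .$$

On $[0,m]$ we have $G_2-G_1=\Phi-c-\Psi=0$, and $G_1$ is strictly increasing. On $[m,\infty)$ both functions are continuous and piecewise linear, with $|G_i'-1|\le\eta\le1/2$. Their left-continuous versions are thus the log-quantile functions of laws $F_i\in\mathcal K(\theta_i)$. For $z\ge m+1$,
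$$G_2(z)-G_1(z)=\Psi(m)+\Delta(z-m)\ge\Delta(z-m-1),$$
which proves (2.2).

*Step 3: their distance.* Let $G_0$ agree with $G_1$ on $[0,m]$ and continue with slope 1. Let $F_0$ be the corresponding law. Fix $i\in\{1,2\}$ and put $D(u)=G_i(m+u)-G_0(m+u)$.

The laws $F_i$ and $F_0$ agree up to $e^{G_0(m)}$. At the point $e^{G_i(m+u)}$, $u>0$, their log-likelihood ratio is $D(u)-\log(1+D'(u))$. For a standard exponential $E$ we have $\mathbb ED(E)=\mathbb ED'(E)$, since $D(0)=0$. Hence
$$\mathrm{KL}(F_i,F_0)=e^{-m}\,\mathbb E\big[D'(E)-\log(1+D'(E))\big]\le e^{-m}\eta^2\le\frac1{32n}.$$
By Pinsker's inequality, each $F_i^{\otimes n}$ is within $1/8$ of $F_0^{\otimes n}$ in total variation. So the two are within $1/4$ of each other.

Finally, suppose that $e_n(\hat\gamma,\theta_1)+e_n(\hat\gamma,\theta_2)<\Delta$. Then there are two disjoint events with probability at least $3/4$ under $F_1^{\otimes n}$ and $F_2^{\otimes n}$ respectively. This contradicts the total variation bound. ∎

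### A.3 Proof of Proposition 2

The Pareto law $G(y)=y$ lies in every class. Under it, $\hat\gamma_{\rm H}(k)$ has the Gamma law with shape and rate $k$, whose density is at most $\sqrt k$. So the error is at least $3/(8\sqrt k)$. Since $H_n\le1$, this settles all $k$ below any universal constant $k_0$.

For $k\ge k_0$, put $u=\log(n/k)+2$, $\alpha=1\wedge\bar a(u)$ and $\beta=1\wedge\bar b(u)$. The function
$$\tilde G(y)=y-\alpha\mathbf 1\{y\le u\}+\beta\min(y,u)\tag{A.5}$$
defines a law in $\mathcal K(\theta)$ with $\gamma=1$. Generate samples from $G$ and $\tilde G$ with the same exponential variables.

The numbers of these variables above $u-1$ and above $u$ are binomial, with means $k/e$ and $k/e^2$. For $k_0$ large, Chebyshev's inequality shows that with probability at least $3/4$, both $E_{(k+1)}\le u-1$ and at least $k/10$ of the variables exceed $u$.

On this event the Hill estimate for $\tilde G$ exceeds that for $G$ by at least $(\alpha+\beta)/10$. Since $\delta\le1/4$, the error on the class is at least $(\alpha+\beta)/20$. Combine the two lower bounds, noting that $\sqrt{e^u/n}=e/\sqrt k$. ∎

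### A.4 Proof of Theorem 2

Put $z=\log(1/p)$.

(a) Let $I=[y,y']\subset[0,\log N_1]$ have value $v$ at $N_1$, and put $E'=E_{(j(y'))}$. On the event $\mathcal E_{\lceil y'\rceil}$ of Appendix A.1 we have $y'\le E'\le z$, and so
$$|G(z)-G(E')-\gamma(z-E')|\le2\bar a(y')+z\bar b(y').$$
Together with (A.1), (2.1) and Lemma 1(a), this gives
$$|\log\hat Q_I(1/p)-G(z)|\le2\bar a(y')+\sigma/5+2zv\le|I|v+2zv\le3zv.\tag{A.6}$$
Since $R_{N_1}<1$ for large $n$, we obtain $q_n^*\le3zR_{N_1}$.

Lemma 2 with $\theta_1=\theta_2=\theta$ and $\varepsilon=1/2$ gives $q_n^*\ge\Delta(z-\log n-5)/2$. Lemma 1(b) completes the proof.

(b) If $y\bar b(y)\to0$, the stated chord has value $o(1/\log n)$ for each $\delta$, and (A.6) gives consistency. Conversely, consistency and (a) force $R_n\log n\to0$, while $R_n\ge1\wedge\bar b(\log n)$.

(c) Under $G(y)=y$, the logarithm of the estimator is $E_{(k+1)}+\hat\gamma_{\rm H}(k)\log(k/(np))$, a sum of two independent terms. Its density is at most $\sqrt k/((\kappa-1)\log n)$, so consistency forces $k\to\infty$. In particular $u\le\log n<z$ for large $n$, with $u$ as in Appendix A.3.

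Now pass to (A.5) with $\beta=0$. The target does not change. With probability at least $3/4$, the logarithm of the estimator increases by at least $\alpha\big((\kappa-1)\log n/10-1\big)$. Hence $\alpha\log n\to0$. The claim follows because $\alpha\ge1\wedge\bar a(\log n)$. ∎

### A.5 Proof of Theorem 4

Put $L=\log n$. For fixed $\varepsilon$, let $K=N_+/N_2=O(\log L)$.

*Lower bounds in (a) and (b).* Write $P=P_n$. Fix $\tau\in[0,1/2)$ and set
$$\alpha=n^{-\tau}/8,\qquad L'=\log(n\alpha^2),\qquad y_0=L'-2\log P-4\log\log P .$$
Consider $\theta_1=(\alpha,0)\in\Theta_n^{\rm c}$ and $\theta_2=(0,\mathbf 1_{[0,y_0)})\in\Theta^{\rm vM}$. Theorem 1 with the chords $[0,L'-\sqrt L]$ and $[y_0,y_0+1]$ gives
$$e_n^*(\theta_1)\le(2+o(1))\frac\alpha{L'},\qquad e_n^*(\theta_2)=O\Big(\frac\alpha{P\log^2P}\Big).$$

Let $u_0=\log(N_+\alpha^2)-y_0\sim2\log P$. For a chord $I=[y,y']$, put $u=y'-y_0$ and $w=|I\cap[0,y_0)|$, so that $|I|\le w+u_+$. Once $u_0\ge2$, we have $1+e^{(u-u_0)/2}\ge u_+/u_0$. Therefore
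$$|I|\big(B_{\theta_1}+B_{\theta_2}+2V_{N_+}\big)(I)=w+2\alpha\big(1+e^{(u-u_0)/2}\big)\ge\frac{2\alpha}{u_0}|I| .$$
By Lemma 2, every estimator satisfies
$$e_n(\hat\gamma,\theta_1)+e_n(\hat\gamma,\theta_2)\ge(1-\varepsilon-o(1))\frac{\alpha}{\log P}.$$

If $\Pi_n(\hat\gamma,\Theta^{\rm vM})\le P$, the second term on the left is $o(\alpha/\log P)$. Hence
$$\frac{e_n(\hat\gamma,\theta_1)}{e_n^*(\theta_1)}\ge(1-\varepsilon-o(1))\frac{(1-2\tau)L}{2\log P}.$$
Taking $\tau=0$ and letting $\varepsilon\to0$ proves the lower bound in (b). Positive $\tau$ gives the last claim of Remark 3. For the lower bound in (a), either $\Pi_n(\hat\gamma,\Theta^{\rm vM})>L$, or (b) applies with $P=L$.

*Upper bounds from Corollary 2.* By Theorem 1, an estimator with values in $[0,2]$ satisfies, for $\theta\in\Theta_n$,
$$e_n(\hat\gamma,\theta)\le\Lambda R_{N_+}(\theta)\quad\Longrightarrow\quad\frac{e_n(\hat\gamma,\theta)}{e_n^*(\theta)}\le\max\Big\{16,\frac\Lambda{1-\varepsilon}\Big\}.\tag{A.7}$$

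For $h\ge1$ put $W=2\sqrt Ke^{h/2}$. Let $J=[y,y']\subset[0,\log N_+]$ have value $v$ at $N_+$ and midpoint $\bar y$. If $vW>1$, then $r_h\le2\le2vW$.

Otherwise, let $I=[u,u+h]$ with $u=y$ or $u=\bar y$. Lemma 1(a) gives $\sqrt{e^{u+h}/N_2}\le vW\le1$, so $I\subset[0,\log N_2]$ and $V_{N_2}(I)\le vW$. For $u=y$,
$$hB_\theta(I)\le2\bar a(y)+\int_J\bar b+h\bar b(y')\le(2\log N_++h)v .$$
For $u=\bar y$ and $\bar a=0$, we have $B_\theta(I)\le\bar b(\bar y)\le2v$.

Thus (A.7) applies to $\hat\gamma_h$ with
$$\Lambda=1+2W+\frac{2\log N_+}h\ \text{ on }\Theta_n,\qquad\Lambda=2+2W\ \text{ on }\Theta^{\rm vM}.$$
The case $R_{N_+}=1$ is covered because $\Lambda\ge2$. We make three choices.

- With $h=1$, we get $\Pi_n(\Theta^{\rm vM})=O(\sqrt{\log L})$.
- With $W=L/\log^2L$, we have $h\sim2\log L$. Letting $\varepsilon\to0$ gives the bound on $\Pi_n(\Theta_n)$.
- With $W=P/5$ and $\varepsilon=1/2$, we have $h\ge\log P-O(1)$ when $P\ge\log L$. This gives the upper bounds in (b).

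*The sharp upper bound on $\Theta_n^{\rm c}$.* Take $W=L/\log^2L$ and $h=\log(W^2/(4K))$, and set
$$d=\log\frac{K\log^2N_+}{W^2}=O(\log\log L),\qquad\Lambda=1+\frac{\log N_++d+2W}h\sim\frac L{2\log L}.$$
By Theorem 3 and (A.7), it suffices to verify (4.2) on $\Theta_n^{\rm c}$ for $r=\Lambda R_{N_+}$ and then let $\varepsilon\to0$. We may assume that both envelopes have $R_{N_+}<1$.

For $i=1,2$, let $J_i=[y_i,y_i']\subset[0,\log N_+]$ have value $v_i$ for $\theta_i$ at $N_+$. Assume $y_1\le y_2$ and put $v=v_1+v_2$. We must show that $2R_{N_2}((\theta_1+\theta_2)/2)\le\Lambda v$. This is clear if $vW>1$, since $\Lambda\ge2W$ for large $n$.

Otherwise, define $y'\le\log N_2$ by $\sqrt{e^{y'}/N_2}=vW$. Lemma 1(a) gives $y'-y_2\ge h$, so $I=[y_2,y']$ is a chord of length at least $h$. From $\sqrt{e^{y_i'}/N_+}\le v\log N_+$ we get $y_i'-y'\le d$. Consequently
$$\bar a_i(y')\le\bar a_i(y_i')+\frac d{|J_i|}\bar a_i(y_i)\le\bar a_i(y_i')+dv_i,$$
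by convexity if $y'<y_i'$ and by monotonicity otherwise. Also $\bar a_i(y_2)\le\bar a_i(y_i)$ and $\int_I\bar b_i\le\int_{J_i}\bar b_i+|I|v_i$. Adding these bounds,
$$|I|\big(B_{\theta_1}+B_{\theta_2}+2V_{N_2}\big)(I)\le v\big(\log N_++d+|I|+2W\big)\le\Lambda v|I|,$$
as required.

*Part (c).* Let $\theta_1=(1/y,0)$. Put $Y_l=2^{3^l}$, and let $\theta_2=(0,\bar b)$, where $\bar b(y)=1/Y_l$ for the smallest $l\ge0$ with $y<Y_l$. Take $Y=Y_l$ with $l$ large, $n=\lceil Y^6e^Y\rceil$ and $\varepsilon=1/2$.

The chords $[Y/2,Y]$ and $[Y,Y+1]$ give $e_n^*(\theta_1)=O(Y^{-2})$ and $e_n^*(\theta_2)=O(Y^{-3})$. For a chord $I\subset[0,\log N_+]$ with $w=|I\cap[0,Y)|$, we have $|I|\le w+7\log Y$. Hence
$$B_{\theta_1}(I)+B_{\theta_2}(I)\ge\frac{2/\log N_++w/Y}{w+7\log Y}\ge\frac c{Y\log Y}.$$
By Lemma 2, every estimator has error at least $c'/(Y\log Y)$ on one of the two classes. Since $Y\sim\log n$, the claim follows. ∎
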